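# Enclosures of the optimal transport cost beyond second order for smooth twisted costs

Claude

*Autonomous unpublished manuscript*

**Abstract** Delanoue, Lhommeau and Lucidarme enclosed the optimal cost of the Kantorovich problem between the values of two finite dimensional programs. We give a new enclosure, in which a single intermediate potential is discretized by quadratic splines on a uniform grid of step $h$ in $\mathbb R^d$. It comes from a concave program with $O(h^{-d})$ unknowns, and it is valid for every $C^2$ cost and all compactly supported marginals. If the cost is smooth, twisted and nondegenerate and the densities are piecewise smooth, the lower bound has error $O(h^{8/3})$ and the enclosure has width $O(h^{7/3})$. The densities may vanish, the supports need not be convex, and the optimal map may be discontinuous. On the same class of problems, piecewise polynomial Kantorovich potentials of any fixed degree on uniform grids cannot exceed order two.

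**Keywords** Optimal transportation · Guaranteed bounds · Interval arithmetic · Splines · Partial regularity

## 1 Introduction

Let $\mu$ and $\nu$ be probability measures on compact sets $X,Y\subset\mathbb R^d$. Kantorovich's form of Monge's problem asks for

$$\mathcal T=\min_{\pi\in\Gamma(\mu,\nu)}\int_{X\times Y}c(x,y)\,d\pi(x,y),\tag{1}$$

where $\Gamma(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$. Delanoue, Lhommeau and Lucidarme [9] obtain guaranteed bounds $\underline{\mathcal T}\le\mathcal T\le\overline{\mathcal T}$ by paving $X$ and $Y$. They prove that their lower bound converges, without a rate.

Our contribution is an enclosure whose order exceeds two although no regularity of the solution is assumed. We split the transport into two legs and discretize the potential at the junction. This potential has a Lipschitz gradient even when the Kantorovich potentials have kinks. The resulting bounds are valid for every $C^2$ cost (Theorems 1 and 3). For smooth, twisted, nondegenerate costs and piecewise smooth densities, as specified in (H1) and (H2) below, we prove that

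$$\mathcal T-\underline{\mathcal T}\le Ch^{8/3},\qquad \overline{\mathcal T}-\underline{\mathcal T}\le Ch^{7/3}$$

in every dimension (Theorems 2 and 4). Thus $O(\varepsilon^{-3d/7})$ unknowns give an enclosure of width $\varepsilon$, against $\varepsilon^{-d/2}$ for a second order method. As in semi-discrete methods, the objective is an integral of pointwise minima. Our rates concern the number of unknowns, and we do not estimate the running time. Section 2 contains the tools, Section 3 the lower bound and Section 4 the upper bound.

Error estimates of order up to two were obtained by Bartels and Hertzog [3] for nodal discretizations, and by Alfonsi, Coyaud, Ehrlacher and Lombardi [1] for moment constraints on an interval. Certified bounds for discrete measures appear in [5] and in the recent work of Maggioni [13], where the gap is $O(h^2)$ for the quadratic cost under a growth condition. The closest construction to ours is Wolansky's [18]. He routes the mass through $N$ intermediate points, with error of order $N^{-2/d}$, which is again second order. Faster rates are proved in [16] when the potentials are smooth, and observed numerically in [11] for smooth solutions.

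Several ingredients are borrowed. The splitting of the cost is the Lasry–Lions regularization [12, 4]. Our regularity tool, Proposition 1, is a uniform form of the partial regularity theorem of De Philippis and Figalli [10]. The idea of combining a weak type estimate with a small perturbation theorem comes from Armstrong, Silvestre and Smart [2]. Chen, Li, Li, Liu and Wu [7] recently bounded the Hausdorff dimension of the singular set for smooth nonconvex domains; here we need bounds on derivatives instead.

We know of no earlier enclosure with a proved order above two on a class of problems that includes discontinuous optimal maps in every dimension.

## 2 Intermediate potentials

### 2.1 Splitting the cost

Throughout, $X$ and $Y$ are finite unions of compact boxes with nonempty interior. The cost is $C^2$ on $\mathbb R^d\times\mathbb R^d$ and is bounded together with its first two derivatives. A cut-off brings any cost that is $C^2$ near $X\times Y$ to this form. Fix positive numbers

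$$L\ge\sup|\nabla_xc|,\qquad M\ge2\sup|D_x^2c|,$$

where matrices carry the operator norm. Let $Z$ be a finite union of closed cells of a cubic grid, containing all points within distance $2L/M$ of $X$. It stays fixed as the grid is refined. Let $U$ be the closed $L/M$-neighbourhood of $Z$. We write $B_r$ for the open ball of radius $r$ centred at $0$.

Put

$$k_1(z,x)=\tfrac M2|x-z|^2,\qquad k_2(z,y)=\max_{x\in\mathbb R^d}\,[c(x,y)-k_1(z,x)].$$

The maximized function is $M/2$-strongly concave. Its maximizer $\chi(z,y)$ lies within $L/M$ of $z$, and

$$c(x,y)\le k_1(z,x)+k_2(z,y),\quad\text{with equality iff } z=\zeta(x,y):=x-\tfrac1M\nabla_xc(x,y).\tag{2}$$

Note that $\zeta(X\times Y)$ is a compact subset of the interior of $Z$.

Let $\pi$ be optimal in (1). By duality [17, Theorem 5.10], $\mathcal T=\int\varphi\,d\mu+\int\psi\,d\nu$ for a pair satisfying

$$\varphi(x)=\min_{y\in Y}[c(x,y)-\psi(y)],\qquad\psi(y)=\min_{x\in X}[c(x,y)-\varphi(x)],\qquad\max_Y\psi=0.$$

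These formulas define $\varphi$ and $\psi$ on $\mathbb R^d$ as Lipschitz semiconcave functions. The slack $S(x,y)=c(x,y)-\varphi(x)-\psi(y)$ is nonnegative if $x\in X$ or $y\in Y$, and it vanishes on $\operatorname{spt}\pi$. A zero of $S$ in $U\times Y$ is called a *contact pair*. Every point of $U$, and every point of $Y$, belongs to a contact pair.

**Definition 1** The *intermediate potential* is $\bar w(z)=\max_{x\in\mathbb R^d}[\varphi(x)-k_1(z,x)]$. The maximizer is denoted by $P(z)$.

To treat both legs together, write $(X_1,\mu_1,\varphi_1,\sigma_1)=(X,\mu,\varphi,1)$ and $(X_2,\mu_2,\varphi_2,\sigma_2)=(Y,\nu,\psi,-1)$. For $p\in X_i$ set

$$s_i(z,p)=k_i(z,p)+\sigma_i\bar w(z)-\varphi_i(p).$$

**Lemma 1** *The gradient of $\bar w$ is $M$-Lipschitz, $|\bar w|\le\|c\|_\infty$, and $P(Z)\subset U$. Moreover $s_1\ge0$ and*

$$s_2(z,y)\ge S(P(z),y)+\tfrac M4|P(z)-\chi(z,y)|^2\ge0.\tag{3}$$

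*If $(x,y)\in X\times Y$ is a contact pair and $z=\zeta(x,y)$, then $s_1(z,x)=s_2(z,y)=0$.*

*Proof* The function $\Phi(x)=\frac M2|x|^2-\varphi(x)$ is $M/2$-strongly convex. Its Legendre transform $\Phi^*$ is therefore convex with a $2/M$-Lipschitz gradient. Since

$$\bar w(z)=\Phi^*(Mz)-\tfrac M2|z|^2,\qquad P(z)=\nabla\Phi^*(Mz),\tag{4}$$

we get $-MI\le D^2\bar w\le MI$. Next, $\varphi\le\bar w\le\sup\varphi$ and $|\varphi|\le\|c\|_\infty$. As $\varphi$ is $L$-Lipschitz, $|P(z)-z|\le L/M$. The inequality $s_1\ge0$ holds by definition. Strong concavity of $c(\cdot,y)-k_1(z,\cdot)$, used at $P(z)$, gives (3). Finally, (2) gives $s_1+s_2=S$ at $z=\zeta(x,y)$. □

### 2.2 Splines

Refine the grid to step $h$. Let $\beta_1,\dots,\beta_N$ be the tensor product quadratic B-splines with knots on this grid that do not vanish identically on $Z$. Each is centred at the centre $m_j$ of a cell, and $N=O(h^{-d})$. They are nonnegative and $C^{1,1}$, and on $Z$ they satisfy the classical identities

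$$\sum_j\beta_j=1,\qquad\sum_j\beta_j(z)(m_j-z)=0,\qquad\sum_j\beta_j(z)(m_j-z)^{\otimes2}=\tfrac{h^2}4I.$$

We write $w_\alpha=\sum_j\alpha_j\beta_j$. Fix $R\ge\|c\|_\infty+dMh^2/8$ and let $\mathcal A=[-R,R]^N$. Taylor's formula and Lemma 1 give

$$\Big|\bar w-\sum_j\bar w(m_j)\beta_j\Big|\le\frac{dMh^2}8\quad\text{on }Z.\tag{5}$$

We also use the spline $I_h\bar w$ with coefficients

$$\bar w(m_j)-\frac18\sum_{l=1}^d\big[\bar w(m_j+he_l)-2\bar w(m_j)+\bar w(m_j-he_l)\big].$$

Both coefficient vectors lie in $\mathcal A$. The operator $I_h$ is local and reproduces polynomials of degree two. Hence $|\bar w-I_h\bar w|\le Ch^2$ on $Z$, and inside the cells

$$|D^l(\bar w-I_h\bar w)(z)|\le Ch^{3-l}\sup_{|z'-z|\le3\sqrt d\,h}|D^3\bar w(z')|,\qquad l=0,1,2,\tag{6}$$

whenever $\bar w$ is $C^3$ on that ball.

### 2.3 Good pairs

The rates above second order use two hypotheses.

**(H1)** The cost is $C^\infty$ with each derivative bounded. For some $\gamma>0$, all $x,x'\in U$ and all $y,y'\in Y$,

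$$|\nabla_xc(x,y)-\nabla_xc(x,y')|\ge\gamma|y-y'|,\qquad|\nabla_yc(x,y)-\nabla_yc(x',y)|\ge\gamma|x-x'|.$$

**(H2)** Each $\mu_i$ has a bounded density $f_i$, equal to zero outside $X_i$. Outside a compact set $\Sigma$, the densities are $C^\infty$ with each derivative bounded. The $r$-neighbourhood of $\Sigma$ has volume $O(r)$ as $r\to0$.

*Remark 1* Suppose that $c$ is smooth near $X\times Y$. Suppose also that on $X\times Y$ the maps $y\mapsto\nabla_xc$ and $x\mapsto\nabla_yc$ are injective and $\det D_{xy}c\ne0$. By compactness, the inequalities in (H1) hold on a neighbourhood of $X\times Y$. So (H1) holds once $M$ is large and $Z$ is close enough to $X$. This covers $|x-y|^2$ and $\sqrt{1+|x-y|^2}$, but not $|x-y|$. The Ma–Trudinger–Wang condition is not required. All the densities in the examples of [9] satisfy (H2).

In the rest of Section 2 we assume (H1) and (H2). The letter $C$ denotes constants that depend only on the data and on $L,M,Z$.

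For $(x_0,y_0)\in\operatorname{spt}\pi$, put $u(x)=S(x,y_0)$, $v(y)=S(x_0,y)$ and $z_0=\zeta(x_0,y_0)$. Then

$$S(x,y)=u(x)+v(y)-\ell(x,y),\qquad\ell(x,y):=c(x,y_0)+c(x_0,y)-c(x,y)-c(x_0,y_0).$$

**Definition 2** For $K\ge1$, the pair $(x_0,y_0)$ is *$K$-good* if $f_1(x_0)$, $f_2(y_0)$, $\operatorname{dist}(x_0,\Sigma)$ and $\operatorname{dist}(y_0,\Sigma)$ are at least $1/K$, and

$$u(x)\le K|x-x_0|^2,\qquad v(y)\le K|y-y_0|^2\qquad\text{on }\mathbb R^d.$$

The $K$-good pairs form a compact set. We let $K(x_0,y_0)\in[1,\infty]$ be the least admissible $K$. For a $K$-good pair, the densities are smooth and positive on the balls of radius $1/(CK)$ about $x_0$ and $y_0$. These balls therefore lie in $X$ and $Y$.

**Lemma 2** *We have $\pi\{K>\lambda\}\le C/\lambda$ for $\lambda>0$. For a $K$-good pair and $x\in U$, $y\in Y$, $z\in Z$,*

$$u(x)\ge\frac{|x-x_0|^2}{CK},\qquad v(y)\ge\frac{|y-y_0|^2}{CK},\qquad\min\{s_1(z,x_0),s_2(z,y_0)\}\ge\frac{|z-z_0|^2}{CK}.\tag{7}$$

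*Proof* By (H2), the conditions on the densities and distances fail at level $\lambda$ on a set of mass at most $C/\lambda$.

The function $\tilde u=u+C|x-x_0|^2$ is convex, nonnegative and zero at $x_0$. Its spherical mean about $x_0$ has derivative $\Delta\tilde u(x_0+B_r)/|\partial B_r|$ in $r$. Also, $\tilde u(x)$ is at most $2^d$ times its mean on the ball of centre $x_0$ and radius $2|x-x_0|$. Thus, for $|x-x_0|\le1$,

$$u(x)\le C|x-x_0|^2\Big(1+\sup_{r\le2}r^{-d}|\Delta\varphi|(x_0+B_r)\Big).$$

For $|x-x_0|>1$ this holds because $u$ is bounded. Now $\Delta\varphi$ is a locally finite measure and $f_1$ is bounded, so the Hardy–Littlewood weak type inequality applies. The same argument for $v$ proves the first claim.

For $x\in U$, the vector $q=\nabla_y\ell(x,y_0)$ is bounded and satisfies $|q|\ge\gamma|x-x_0|$. Take $y=y_0+q/(C_1K)$ with $C_1$ large. Then $y\in Y$, and

$$u(x)\ge\ell(x,y)-v(y)\ge\frac{|q|^2}{C_1K}-\frac{(C+K)|q|^2}{C_1^2K^2}\ge\frac{|q|^2}{2C_1K}.$$

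The bound for $v$ is symmetric.

The upper bound on $u$ gives $\Phi(x)\le\Phi(x_0)+Mz_0\cdot(x-x_0)+CK|x-x_0|^2$. Inserting this in

$$s_1(z,x_0)=\max_x\,[\Phi(x_0)-\Phi(x)+Mz\cdot(x-x_0)]\tag{8}$$

gives the bound for $s_1$. Finally, (3) and the lower bound on $u$ give $s_2(z,y_0)\ge|\chi(z,y_0)-x_0|^2/(CK)$. We conclude because $z=\zeta(\chi(z,y_0),y_0)$ and $\zeta$ is Lipschitz. □

### 2.4 Uniform regularity near good pairs

We use three published results.

**(R1)** [8] A convex Alexandrov solution of $\det D^2W=\theta$ in a bounded convex domain, with $\theta>0$ constant and constant boundary values, is $C^\infty$ in the interior.

**(R2)** [10, Theorems 4.3 and 5.3] There is $\epsilon_0>0$ with the following property. Let $\mathcal C_1,\mathcal C_2$ be closed sets with $B_{1/3}\subset\mathcal C_i\subset B_3$. Let $\tilde c$ be a smooth cost, and let $\tilde u$ be $\tilde c$-convex with $\partial_{\tilde c}\tilde u(\mathcal C_1)\subset B_3$. Suppose that the associated map sends $g_1\mathbf 1_{\mathcal C_1}$ to $g_2\mathbf 1_{\mathcal C_2}$, with $g_1,g_2$ smooth. If $\|g_i-1\|_{C^0(\mathcal C_i)}$, $\|\tilde c+x\cdot y\|_{C^3(B_3\times B_3)}$ and $\|\tilde u-|x|^2/2\|_{C^0(B_3)}$ are at most $\epsilon_0$, then $\tilde u\in C^2(B_{1/9})$.

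**(R3)** [15, Theorem 1.1] Let $\mathcal F(A,q,x)$ be continuous and nondecreasing in the symmetric matrix $A$, with $\mathcal F(0,0,x)=0$. Suppose that it is uniformly elliptic and $C^2$ for $|A|,|q|\le r_0$. Then viscosity solutions of $\mathcal F(D^2\tilde u,\nabla\tilde u,x)=0$ in $B_1$ with small enough supremum norm are bounded in $C^{2,1/2}(B_{1/2})$. The threshold and the bound depend only on $d$, $r_0$, the ellipticity constants and the $C^2$ bound.

**Proposition 1** *There is a constant $C$ such that every $K$-good pair admits an invertible matrix $E$ with the following properties.*

1. *The ellipsoid $x_0+EB_1$ lies in $X$.*
2. *On $B_1$, the function $\xi\mapsto K^3u(x_0+E\xi)$ is $C^3$, its Hessian is at least $I/C$, and its third derivatives are bounded by $C$.*
3. *We have $K^3u\ge1/C$ on $U\setminus(x_0+EB_{1/2})$.*

*Proof* Suppose that for each $n$ some $K_n$-good pair violates the statement with $C=n$. We pass to subsequences freely and often omit $n$. Translate so that $x_0=y_0=0$, and put

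$$\delta=n^{-1/2},\qquad t=\delta K^{-3}.$$

*Step 1: normalization.* Take the convex envelope of $u|_U$, equal to $+\infty$ outside the convex hull of $U$. By Definition 2 and (7), its sublevel set at height $t$ contains $B_{\sqrt{t/K}}$ and lies in $B_{C\sqrt{tK}}$. By John's lemma, there is a matrix $E$ such that this set contains a translate of $EB_1$ and lies in $E\overline B_{2d}$. Let $A_0=-D_{xy}c(0,0)$, whose inverse is bounded by (H1), and let $F=tA_0^{-1}E^{-T}$. Then

$$|E|+|F|\le C\sqrt{tK}=C\sqrt\delta/K.$$

Use the variables $x=E\xi$, $y=F\eta$, and denote $u/t$, $v/t$, $\ell/t$ in these variables by $u_n,v_n,\ell_n$. Their domains are the rescaled sets $U$ and $Y$, which eventually contain any given ball. Since $(tK)^{3/2}/t=\sqrt\delta$, the convergences

$$\ell_n\to\xi\cdot\eta,\qquad f_1(E\xi)/f_1(0)\to1,\qquad f_2(F\eta)/f_2(0)\to1$$

hold locally uniformly with all derivatives.

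We need two global estimates as well. We have $|\ell-x\cdot A_0y|\le C|x||y|(|x|+|y|)$ and $|D_x^2\ell|\le C|y|$. By (7), $|x|^2\le CtKu_n$ and $|y|^2\le CtKv_n$. Hence, for fixed $\Lambda$,

$$|\ell_n(\xi,\eta)-\xi\cdot\eta|\le C_\Lambda\sqrt\delta\,(1+u_n(\xi))\qquad\text{if }\min\{|\eta|,v_n(\eta)\}\le\Lambda.\tag{9}$$

Likewise, if $m$ is a probability measure with barycentre $\xi$ and $\int u_n\,dm\le\Lambda$, then

$$\Big|\ell_n(\xi,\eta)-\int\ell_n(\cdot,\eta)\,dm\Big|\le C\Lambda\sqrt{\delta\,v_n(\eta)}.\tag{10}$$

Let $W_n$ be the convex envelope of $u_n$. Thus $W_n(\xi)$ is the minimum of $\int u_n\,dm$ over the probability measures with barycentre $\xi$. It is nonnegative, vanishes at $0$, is at most $1$ on some unit ball, and satisfies $W_n\ge|\xi|/(2d)-1$.

By [14, Theorems 7.6, 7.17 and 11.34], a subsequence epi-converges to a closed convex function $W$ with the same properties, and $W_n^*$ epi-converges to $W^*$. These convergences are locally uniform on $\Omega=\operatorname{int}\operatorname{dom}W$ and $\Omega^*=\operatorname{int}\operatorname{dom}W^*$. The set $\Omega$ is nonempty, and $W^*\le1$ on $B_{1/(2d)}$.

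*Step 2: contact pairs.* We claim that $u_n\to W$ locally uniformly on $\Omega$. We also claim that if $(\xi_n,\eta_n)$ are contact pairs with $\xi_n\to\xi\in\Omega$ or $\eta_n\to\eta\in\Omega^*$, then they are bounded and accumulate only on the graph of $\partial W$.

Let $\xi_n\to\xi\in\Omega$, and choose $\tau>0$ with $(1+\tau)\xi\in\Omega$. Then $W_n((1+\tau)\xi_n)\le\Lambda$ for some $\Lambda$ and all large $n$. Let $m'$ attain this value of the envelope. Apply (10) to the mixture of $m'$ and the Dirac mass at $0$, with weights $1/(1+\tau)$ and $\tau/(1+\tau)$. Since $\ell_n(0,\cdot)=0$ and $\ell_n\le u_n+v_n$,

$$u_n(\xi_n)+v_n(\eta_n)=\ell_n(\xi_n,\eta_n)\le\frac{\Lambda+v_n(\eta_n)}{1+\tau}+C\Lambda\sqrt{\delta\,v_n(\eta_n)}.$$

So $v_n(\eta_n)$ is bounded. Applying (10) to a measure attaining $W_n(\xi_n)$ now gives $u_n(\xi_n)\le W_n(\xi_n)+o(1)$. As $u_n\ge W_n$, the first claim follows. By (9), uniformly for $\xi'$ near $\xi$,

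$$u_n(\xi')-u_n(\xi_n)\ge\ell_n(\xi',\eta_n)-\ell_n(\xi_n,\eta_n)=(\xi'-\xi_n)\cdot\eta_n+o(1).$$

Hence $\eta_n$ is bounded and accumulates in $\partial W(\xi)$.

Now let $\eta_n\to\eta\in\Omega^*$, and choose $\tau>0$ with $(1+\tau)\eta\in\Omega^*$. The point $\xi_n$ maximizes $\ell_n(\cdot,\eta_n)-u_n$. Let $\xi_n'$ maximize $\xi\mapsto\xi\cdot\eta_n-u_n(\xi)$. By (9), both points satisfy

$$u_n(\xi)-o(1)(1+u_n(\xi))\le\xi\cdot\eta_n\le\frac{u_n(\xi)+W_n^*((1+\tau)\eta_n)}{1+\tau}.$$

So $u_n$ is bounded at both points, and both are bounded. Comparing them by (9) gives $\xi_n\cdot\eta_n-W_n(\xi_n)\ge W_n^*(\eta_n)-o(1)$. Every limit point $\xi$ thus satisfies $\xi\cdot\eta\ge W(\xi)+W^*(\eta)$, as claimed.

*Step 3: the limit equation.* Rescale $\pi$ and divide it by $f_2(0)|\det F|$. Locally, its marginal densities are then $\theta_n(1+o(1))$ and $1+o(1)$, for some $\theta_n>0$. By Step 2, a closed ball in $\Omega$ sends its mass into a bounded set, and a closed ball in $\Omega^*$ receives its mass from a bounded set. So we may assume $\theta_n\to\theta\in(0,\infty)$.

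Let $\pi_\infty$ be a vague limit of the rescaled plans. Its marginals are at most $\theta\,d\xi$ and $d\eta$. By Step 2, equality holds on $\Omega$ and $\Omega^*$ respectively, and over these sets $\pi_\infty$ is carried by the graph of $\partial W$. Almost every point of $\operatorname{dom}W^*$ lies in $\Omega^*$ and is a point of differentiability of $W^*$. Therefore, as in [6], every compact $A\subset\Omega$ satisfies

$$|\partial W(A)|=\pi_\infty(\mathbb R^d\times\partial W(A))=\pi_\infty(A\times\mathbb R^d)=\theta|A|.$$

That is, $\det D^2W=\theta$ in $\Omega$ in the Alexandrov sense.

We next show that $\{W=0\}\subset\Omega$. Otherwise there are a zero $\xi_1$ of $W$ and a unit vector $e$ with $e\cdot(\xi-\xi_1)\le0$ on $\operatorname{dom}W$. The convex function $W^*(\eta)-\xi_1\cdot\eta$ is then nonnegative and nonincreasing in the direction $e$. It is thus bounded on $B_{1/(2d)}+\mathbb R_+e$, and so $\partial W^*$ is bounded on $B_{1/(4d)}+\mathbb R_+e$. This half-cylinder receives infinite mass from a bounded set, which is impossible.

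It follows that $\{W\le s\}$ is a compact subset of $\Omega$ for some $s>0$. By (R1), $W$ is smooth near $0$ and $H:=D^2W(0)$ is positive definite.

*Step 4: return to $u_n$.* Replace $(E,F,t)$ by $(rEH^{-1/2},rFH^{1/2},r^2t)$, with $r$ small and independent of $n$. Then $\theta=1$, and $W$ is as close as we wish to $|\xi|^2/2$ in $C^2(B_4)$.

Let $\mathcal C_1=\overline B_1$, and let $\mathcal C_2$ be the set of points in contact with it. By Step 2, $B_{1/3}\subset\mathcal C_2\subset B_3$ for large $n$. By (H1), almost every point of either marginal has exactly one contact. So the plan sends the mass of $\mathcal C_1$ onto that of $\mathcal C_2$, and (R2) applies with the cost $-\ell_n$. Thus $u_n\in C^2(B_{1/9})$, and there it solves the Jacobian equation

$$\det\big(D^2u_n-D_\xi^2\ell_n(\xi,\eta)\big)=\theta_n\,|\det D_{\xi\eta}\ell_n(\xi,\eta)|\,\frac{f_1(E\xi)/f_1(0)}{f_2(F\eta)/f_2(0)},$$

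where $\eta$ is determined by $\nabla_\xi\ell_n(\xi,\eta)=\nabla u_n(\xi)$. The matrix on the left is nonnegative and $\nabla u_n$ is bounded. We may therefore replace the determinant by the product of the positive parts of the eigenvalues, and cut off the dependence on large gradients. The equation is then degenerate elliptic everywhere.

Near $W$, these equations converge smoothly to $\det D^2W=1$. The linearization of the latter is invertible under Dirichlet conditions. The implicit function theorem thus gives solutions $\widetilde W_n$ of the $n$-th equation with $\widetilde W_n\to W$ in $C^{4,1/2}(\overline B_{1/10})$.

Apply (R3), after a fixed dilation, to $u_n-\widetilde W_n$, which tends to zero uniformly. We find that $u_n$ is bounded in $C^{2,1/2}$ on a fixed ball, and hence converges to $W$ in $C^2$ there. Schauder estimates bound $u_n$ in $C^3$ on a smaller fixed ball $B_{r'}$, on which $D^2u_n\ge I/2$. Since $W>0$ on $\partial B_{r'/2}$, convexity gives a fixed positive lower bound for $W_n$, and so for $u_n$, outside $B_{r'/2}$.

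Finally, $K^3u(E\xi)=r^2n^{-1/2}u_n(\xi)$. For large $n$, the matrix $r'E$ therefore has the three properties with $C=n$. This is a contradiction. □

The ellipsoid may be very thin. Passing to the variable $z$ removes this difficulty.

**Proposition 2** *For every $K$-good pair there is a set $O\ni z_0$ with the following properties.*

1. *On $Z\setminus O$, both $s_1(\cdot,x_0)$ and $s_2(\cdot,y_0)$ are at least $1/(CK^3)$.*
2. *Within distance $1/(CK^{3/2})$ of $O$, the function $\bar w$ is $C^3$ and $|D^3\bar w|\le CK^{3/2}$. For such $z$, the point $P(z)$ lies in $X$ and $\varphi$ is differentiable at it.*

*Proof* Let $O=P^{-1}(x_0+EB_{1/2})$. It contains $z_0$ because $P(z_0)=x_0$. On $x_0+EB_1$ we have $D^2\Phi=MI-D_x^2c(\cdot,y_0)+D^2u$, and so

$$D^2\Phi\,q\cdot q\ge\big(|q|^2+K^{-3}|E^{-1}q|^2\big)/C.\tag{11}$$

For a unit vector $e$ and $q=(D^2\Phi)^{-1}e$, this gives $|q|\le C$ and $|E^{-1}q|\le CK^{3/2}$. By (4), $DP=M(D^2\Phi)^{-1}$. Thus $|E^{-1}DP|\le CK^{3/2}$ as long as $P$ stays in $x_0+EB_1$. By continuity, it stays there within distance $1/(CK^{3/2})$ of $O$. On that set,

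$$|D^3\bar w[e,e,e]|=M^3|D^3\Phi[q,q,q]|\le C|q|^3+CK^{-3}|E^{-1}q|^3\le CK^{3/2}.$$

This proves part 2.

Let $z\in Z\setminus O$. By (3), $s_2(z,y_0)\ge u(P(z))\ge1/(CK^3)$. The convex function $\Phi(x)-Mz\cdot x$ is nonincreasing along the segment from $x_0$ to its minimizer $P(z)$. This segment meets the boundary of $x_0+EB_{1/2}$ at a point $x_1$. Taylor's formula at $x_1$ and (11) show that the function drops by at least $1/(CK^3)$ between $x_0$ and $x_1$. By (8), this is a lower bound for $s_1(z,x_0)$. □

## 3 Lower bound of the optimal value

Subsection 3.1 defines the program. Subsection 3.2 shows on an example why the usual relaxations stop at order two, and Subsection 3.3 proves the order $8/3$.

### 3.1 Finite dimensional relaxation

For a continuous function $w$ on $Z$, define

$$J(w)=\int_X\min_{z\in Z}[k_1(z,x)+w(z)]\,d\mu(x)+\int_Y\min_{z\in Z}[k_2(z,y)-w(z)]\,d\nu(y).$$

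Our program is

$$\text{maximize }\ \underline{\mathcal T}(\alpha):=J(w_\alpha)\quad\text{subject to }\alpha\in\mathcal A.\tag{12}$$

Its objective is concave, since the integrands are minima of affine functions of $\alpha$.

**Theorem 1 (Relaxation)** *For a $C^2$ cost as in Subsection 2.1 and any probability measures on $X$ and $Y$, we have $\underline{\mathcal T}(\alpha)\le\mathcal T$ for all $\alpha$. The value of (12) is at least $\mathcal T-dMh^2/4$.*

*Proof* Choose $z=\zeta(x,y)$ in both minima and integrate against $\pi$. By (2), $J(w)\le\mathcal T$. Lemma 1 gives $J(\bar w)=\mathcal T$. As $J$ is $2$-Lipschitz for the supremum norm, (5) gives the second claim. □

Given $\alpha\in\mathcal A$, let $z_i:X_i\to Z$ be Borel selections of the minimizers in $J(w_\alpha)$, and let $\rho_i$ be the image of $\mu_i$ under $z_i$. Put

$$r_j=\int\beta_j\,d(\rho_1-\rho_2),\qquad G(\alpha)=\sum_j\big(R|r_j|-\alpha_jr_j\big).$$

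The number $G$ is the Frank–Wolfe gap of (12). By its definition,

$$\int(w_{\alpha'}-w_\alpha)\,d(\rho_1-\rho_2)\le G(\alpha)\qquad\text{for all }\alpha'\in\mathcal A.\tag{13}$$

Expanding the definition of $s_i$ gives the identity

$$\mathcal T-\underline{\mathcal T}(\alpha)+\sum_{i=1}^2\int s_i(z_i(p),p)\,d\mu_i(p)=\int(\bar w-w_\alpha)\,d(\rho_1-\rho_2).\tag{14}$$

*Remark 2* Assume (H1) and (H2). We have $\nabla_zk_2=\nabla_xc(\chi,y)=M(\chi-z)$ and $\nabla_yk_2=\nabla_yc(\chi,y)$. It follows that, on $Z\times X_i$, the map $z\mapsto\nabla_pk_i(z,p)$ is injective and

$$|\nabla_zk_i(z,p)-\nabla_zk_i(z,p')|\ge|p-p'|/C.\tag{15}$$

For any continuous $w$, the minimizer $z_i(p)$ is therefore unique at every interior point where the minimum value is differentiable in $p$, hence almost everywhere. By dominated convergence, $\underline{\mathcal T}$ is $C^1$ with gradient $(r_j)$. So $G$ is continuous, vanishes at every solution of (12), and tends to zero along every maximizing sequence.

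### 3.2 An academic example

Let $c(x,y)=|x-y|^2$ on the relevant region, and let $\mu$ be uniform on $X=[0,1]^d$. Let $\nu$ be the image of $\mu$ under the map $T$ equal to $x$ for $x_1<1/3$ and to $x+e_1$ for $x_1>1/3$. Hypotheses (H1) and (H2) hold. The map $T$ is optimal, with potential $\varphi(x)=-2(x_1-1/3)_+$ on $X$ up to a constant.

**Proposition 3** *In this example, let $h=2^{-j}$ and let $\varphi_h$ be a polynomial of degree at most $q$ on each open cell of $X$. If $\psi_h$ is $\nu$-integrable and $\varphi_h(x)+\psi_h(y)\le c(x,y)$ on $X\times Y$, then*

$$\mathcal T-\int\varphi_h\,d\mu-\int\psi_h\,d\nu\ge\frac{h^2}{C_q}-h^3,$$

*where $C_q$ depends only on $q$.*

*Proof* The left side is the integral of the nonnegative function $c(x,Tx)-\varphi_h(x)-\psi_h(Tx)$. Put $e=\varphi_h-\varphi$. If $x'$ lies on the same side of $\{x_1=1/3\}$ as $x$, the constraint at $(x',Tx)$ shows that the integrand is at least $e(x')-e(x)-|x-x'|^2$.

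Fix $x_2,\dots,x_d$ off the grid. The point $1/3$ cuts its grid interval into pieces of lengths $h/3$ and $2h/3$. On each piece $I$, the function $\sup_Ie-e$ is a nonnegative polynomial. Equivalence of norms gives $\int_I(\sup_Ie-e)\ge h^2\sup_I|e'|/C_q$. Since $e'$ jumps by $2$ at $1/3$, one piece has $\sup_I|e'|\ge1$. It remains to integrate over $x_2,\dots,x_d$. □

By linear programming duality, the case $q=0$ covers the lower bound of [9] on these grids. Raising the degree does not remove the obstruction. In the intermediate potential, by contrast, the kink opens into a parabolic piece of width $2/M$.

### 3.3 Convergence

**Theorem 2 (Order of the lower bound)** *Assume (H1) and (H2). There is a constant $C$ such that, for all small $h$ and all $\alpha\in\mathcal A$ with $G(\alpha)\le h^{8/3}$,*

$$\mathcal T-\underline{\mathcal T}(\alpha)+\frac12\sum_{i=1}^2\int s_i(z_i(p),p)\,d\mu_i(p)\le Ch^{8/3}.\tag{16}$$

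*In particular, $0\le\mathcal T-\underline{\mathcal T}(\alpha)\le Ch^{8/3}$ for every solution of (12).*

*Proof* We first show that, for every $K$-good pair and every $z\in Z$,

$$|\bar w-I_h\bar w|(z)\le Ch^2\min\{1,hK^{3/2}\}+\tfrac12\min\{s_1(z,x_0),s_2(z,y_0)\}.\tag{17}$$

The left side is always at most $Ch^2$, so we may suppose that $hK^{3/2}$ is below a small fixed constant. If $z\in O$, then (6) and Proposition 2 bound the left side by $Ch^3K^{3/2}$. If $z\notin O$, both slacks are at least $1/(CK^3)$, which exceeds twice the left side. This proves (17).

By Lemma 2,

$$\int\min\{1,hK^{3/2}\}\,d\pi=\int_0^1\pi\{K>(s/h)^{2/3}\}\,ds\le Ch^{2/3}.$$

By (13), the right side of (14) is at most $G(\alpha)+\sum_i\int|\bar w-I_h\bar w|\,d\rho_i$. Apply (17) at $z=z_1(x_0)$ and at $z=z_2(y_0)$, and integrate against $\pi$. The slack terms are absorbed by the left side of (14), which gives (16). □

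## 4 Upper bound of the optimal value

The upper bound needs no second optimization. It is obtained from the mismatch between $\rho_1$ and $\rho_2$.

### 4.1 A guaranteed correction

Define

$$V(\alpha)=|\rho_1-\rho_2|(\operatorname{int}Z)+\rho_1(\partial Z)+\rho_2(\partial Z).$$

**Theorem 3 (Upper bound)** *Under the assumptions of Theorem 1, every $\alpha\in\mathcal A$ satisfies*

$$\mathcal T\le\overline{\mathcal T}(\alpha):=\underline{\mathcal T}(\alpha)+G(\alpha)+\frac{dMh^2}8\,V(\alpha).$$

*Proof* Drop the nonnegative slacks in (14). Apply (13) with $\alpha_j'=\bar w(m_j)$, and bound the remaining integral by (5). □

### 4.2 Convergence

Assume (H1) and (H2). We begin with a formula for the intermediate densities.

Let $w$ be $C^{1,1}$, and let $Z_i(w)$ be the set of $z\in\operatorname{int}Z$ that minimize $k_i(\cdot,p)+\sigma_iw$ over $Z$ for some $p\in X_i$. At such a point, $\nabla_zk_i(z,p)+\sigma_i\nabla w(z)=0$. By (15), this determines $p=p_i(z)$ as a Lipschitz function on $Z_i(w)$, and $D_{zp}k_i$ has a bounded inverse. By Remark 2, almost every $p$ has at most one preimage. The area formula shows that on $\operatorname{int}Z$ the measure $\rho_i$ associated with $w$ has density

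$$\varrho_i(z)=\mathbf 1_{Z_i(w)}(z)\,\frac{f_i(p_i(z))\,|\det H_i(z)|}{|\det D_{zp}k_i(z,p_i(z))|},\qquad H_i(z)=D_z^2k_i(z,p_i(z))+\sigma_iD^2w(z).\tag{18}$$

For $w=\bar w$, Lemma 1 shows that both measures equal the image $\bar\rho$ of $\pi$ under $\zeta$.

**Theorem 4 (Width of the enclosure)** *Assume (H1) and (H2). There is a constant $C$ such that, for all small $h$ and all $\alpha\in\mathcal A$ with $G(\alpha)\le h^{8/3}$,*

$$\overline{\mathcal T}(\alpha)-\underline{\mathcal T}(\alpha)\le Ch^{7/3}.$$

*In particular, this holds for every solution of (12).*

*Proof* Since $\bar\rho(\partial Z)=0$ and all the measures have mass one, $V\le2\sum_i(\rho_i-\bar\rho)_+(Z)$. So it suffices to prove $(\rho_i-\bar\rho)_+(Z)\le Ch^{1/3}$. Fix $i$ and drop it from the notation. The objects $p,H,\varrho$ of (18) refer to $w_\alpha$, and $\bar p,\bar H,\bar\varrho$ refer to $\bar w$.

Put $e=\sigma(w_\alpha-\bar w)$. For $z\in Z_i(\bar w)$ let

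$$\mathcal E(z)=\max_{z'\in Z}\,[e(z)-e(z')-s(z',\bar p(z))]\ge0.$$

This is the amount by which $z$ fails to minimize $k(\cdot,\bar p(z))+\sigma w_\alpha$. By (2), the integrals of $\mathcal E$ against $\bar\rho$ for the two legs add up to $\mathcal T-\underline{\mathcal T}(\alpha)$. Theorem 2 gives

$$\int\mathcal E\,d\bar\rho\le Ch^{8/3}.\tag{19}$$

*Step 1: regular cells.* Let $K_0=h^{-1/3}$. Call a cell $Q$ *regular* if it lies within distance $h$ of $z_0=\zeta(x_0,y_0)$ for some $K_0$-good pair. Choose such a pair with the least value of $K$. Call this value $K_Q$, and put $\epsilon=hK_Q^{3/2}$. Then $K_Q\epsilon\le h^{1/6}$.

For small $h$, Proposition 2 applies on the ball $B$ of centre $z_0$ and radius $6\sqrt d\,h$. For $z\in B$, let $y$ be in contact with $x=P(z)$. Then $\nabla_xc(x,y)=\nabla\varphi(x)=M(x-z)$, so $z=\zeta(x,y)$. By Lemma 1, $B\subset Z_i(\bar w)$.

Let $H_0=\bar H(z_0)$. By (7) and Proposition 2,

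$$0<H_0\le CI,\qquad\kappa_Q:=|H_0^{-1}|\le CK_Q,\qquad|\bar H-H_0|\le C\epsilon\ \text{ on }B.$$

On $B$, the function $f(\bar p)$ varies by a factor $1+O(K_Qh)$. By (18), $\bar\varrho$ is therefore positive and constant on $B$ up to a factor $2$. Let $\mathcal E_Q$ be the $\bar\rho$-mean of $\mathcal E$ on $Q$, and define

$$\omega_Q=h^{-1}\sqrt{\kappa_Q\mathcal E_Q}+hK_Q^{5/2}.$$

*Step 2: comparison of the densities.* We show that there is a constant $\omega_0>0$ such that, for regular $Q$,

$$\omega_Q\le\omega_0\quad\Longrightarrow\quad\varrho\le(1+C\omega_Q)\,\bar\varrho\ \text{ a.e. on }Q.\tag{20}$$

Let $n$ be a unit eigenvector of $H_0$ with eigenvalue $\lambda$. For $z\in Q$, the function $s(\cdot,\bar p(z))$ vanishes at $z$ with its gradient, and its Hessian on $Q$ is $H_0+O(\epsilon)$. Hence

$$\mathcal E(z)\ge e(z)-e(z+\tau n)-\lambda\tau^2\qquad\text{if }z,\,z+\tau n\in Q.\tag{21}$$

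The function $\tilde e=\sigma(w_\alpha-I_h\bar w)$ is a polynomial of bounded degree on $Q$. Put $a=h^{-1}\max_Q|\partial_n\tilde e|$. By equivalence of norms, $|\nabla\partial_n\tilde e|\le Ca$ on $Q$. For the same reason, $|\partial_n\tilde e|\ge ah/C$ on a set of volume at least $h^d/C$ inside the concentric cube of side $h/2$.

By (6), $|D^l(e-\tilde e)|\le Ch^{2-l}\epsilon$ on $Q$. So either $a\le C\epsilon$, or the last two bounds hold for $e$ as well. In the second case, use (21) on that set, with $\tau$ of the appropriate sign and $|\tau|=ha/(C_1(a+\lambda))$ for a large constant $C_1$. This gives $\mathcal E_Q\ge h^2a^2/(C(a+\lambda))$, and so

$$\frac{(a/\lambda)^2}{1+a/\lambda}\le C\omega_Q^2.$$

In both cases $a+\epsilon\le C\omega_Q\lambda$, provided that $\omega_0$ is small. Letting $n$ run through an eigenbasis, we obtain

$$|D^2e\,H_0^{-1}|\le C\omega_Q,\qquad|\nabla e|\le C\omega_Qh\qquad\text{on }Q.$$

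At $z\in Q\cap Z_i(w_\alpha)$, inequality (15) now gives $|p(z)-\bar p(z)|\le C\omega_Qh$. Therefore $H=\bar H+D^2e+O(\omega_Qh)$. Since $K_Qh\le1$, each factor in (18) is $1+O(\omega_Q)$ times its counterpart for $\bar w$. At the other points of $Q$ we have $\varrho=0$. This proves (20).

*Step 3: summation.* We claim that

$$\sum_{Q\text{ regular}}\omega_Q\,\bar\rho(Q)\le Ch^{1/3}.\tag{22}$$

For $\bar\rho$-almost every $z$ in a regular cell, $\varphi_i$ has an Alexandrov Hessian at the interior point $\bar p(z)$ of $X_i$. The nonnegative function $s$ vanishes at $(z,\bar p(z))$, so its Hessian in both variables is nonnegative there. Taking a Schur complement gives

$$D_{pz}k\,\bar H^{-1}D_{zp}k\le D_p^2k-D^2\varphi_i.$$

Hence $\kappa_Q\le2|\bar H(z)^{-1}|\le C(1+|D^2\varphi_i(\bar p(z))|)$. The map $\bar p$ sends $\bar\rho$ to $\mu_i$, which has a bounded density, and the Alexandrov Hessian of a semiconcave function is locally integrable. Thus $\sum\kappa_Q\bar\rho(Q)\le C$. By the Cauchy–Schwarz inequality and (19),

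$$h^{-1}\sum\sqrt{\kappa_Q\mathcal E_Q}\,\bar\rho(Q)\le Ch^{-1}h^{4/3}=Ch^{1/3}.$$

Also, $K_Q\le\min\{K(x,y),K_0\}$ whenever $(x,y)\in\operatorname{spt}\pi$ and $\zeta(x,y)\in Q$. By Lemma 2,

$$h\sum K_Q^{5/2}\bar\rho(Q)\le h\int\min\{K,K_0\}^{5/2}d\pi\le ChK_0^{3/2}=Ch^{1/2}.$$

This proves (22).

*Step 4: the remaining cells.* Let $Z'$ be the union of the regular cells with $\omega_Q\le\omega_0$. By (20) and (22), $(\rho_i-\bar\rho)_+(Z')\le Ch^{1/3}$.

It remains to bound $\rho_i(Z\setminus Z')$. Take $(x,y)\in\operatorname{spt}\pi$, and let $p$ now denote its $i$-th component. If $z_i(p)\notin Z'$, one of three events occurs.

- We have $K(x,y)>K_0$. By Lemma 2, this event has mass at most $Ch^{1/3}$.
- We have $K(x,y)\le K_0$ and $|z_i(p)-\zeta(x,y)|>h$. Then $s(z_i(p),p)\ge h^2/(CK_0)$ by (7). By (16), the mass is at most $CK_0h^{2/3}=Ch^{1/3}$.
- The point $\zeta(x,y)$ lies within distance $h$ of a regular cell with $\omega_Q>\omega_0$. By Step 1, the $h$-neighbourhood of such a cell has $\bar\rho$-mass at most $C\bar\rho(Q)$. By (22), the total is at most $Ch^{1/3}$.

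Adding these bounds completes the proof. □

### 4.3 Evaluation with interval arithmetic

The constants in Theorems 2 and 4 are not explicit, but they do not enter the bounds $\underline{\mathcal T}$ and $\overline{\mathcal T}$. These bounds can be evaluated with the rectangle rule of [9, Subsection 2.2]. We say that an inclusion function *converges* at a point if it tends to the point value as its argument shrinks to that point.

**Proposition 4** *Assume (H1) and (H2). Suppose that $c$ and its first two derivatives have inclusion functions converging everywhere, and that $f_1,f_2$ have bounded inclusion functions converging almost everywhere. Then, for given $h$ and $\alpha$, finitely many interval evaluations enclose $\underline{\mathcal T}(\alpha)$, $G(\alpha)$ and $V(\alpha)$ to any prescribed accuracy.*

*Proof* To minimize over a compact set, pave it and discard the boxes whose lower bound exceeds the least upper bound. This encloses the minimum and the set of minimizers. By compactness, the enclosures shrink to them when the paving and the parameter box are refined. We obtain convergent inclusion functions for $\chi$, for $k_2$ and its first two derivatives, and for the two minima in $J(w_\alpha)$. By Remark 2, the enclosures of $z_i(p)$ converge almost everywhere. By dominated convergence, the rectangle rule encloses $\underline{\mathcal T}$ and the $r_j$ to any accuracy. It also gives upper bounds $b_i^+$ converging to $\rho_i(\partial Z)$.

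Given a box $[z]$ in a cell, keep the boxes $[p]$ whose enclosure of minimizers meets $[z]$. Bound the quotient in (18) from above on these boxes, and use $0$ if there is none. This defines step functions $\varrho_i^+\ge\varrho_i$, uniformly bounded for fine pavings. As $[z]$ shrinks to $z$, the boxes kept shrink to $p_i(z)$ if $z\in Z_i(w_\alpha)$, and disappear otherwise. By the area formula, $\det H_i=0$ almost everywhere on the preimage under $p_i$ of any null set. Hence $\varrho_i^+\to\varrho_i$ almost everywhere.

Finally,

$$V=2\int_Z\max\{\varrho_1,\varrho_2\}\,dz+2\rho_1(\partial Z)+2\rho_2(\partial Z)-2.$$

Inserting $\varrho_i^+$ and $b_i^+$ overestimates $V$ by at most $2\sum_i\big(\int\varrho_i^++b_i^+-1\big)$. This quantity is computable and tends to zero. □

## 5 Conclusion

Discretizing the intermediate potential gives guaranteed bounds on the Kantorovich cost for all $C^2$ costs and compactly supported marginals. Under (H1) and (H2), the lower bound has order $8/3$ and the enclosure has order $7/3$ on a uniform grid, in every dimension. Piecewise polynomial Kantorovich potentials on such grids cannot exceed order two on this class. We do not know whether the two exponents are sharp. The quadratures of Subsection 4.3 may need pavings much finer than $h$, and an efficient implementation remains to be designed.
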